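# Single-Peaked Preferences on a Near-Tree: Finding $m-1+O(k^2)$ Edges in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of rankings is single-peaked on a graph if every initial part of every ranking induces a connected subgraph. Suppose that $n$ strict rankings of $m$ candidates, complete or top-truncated, are single-peaked on an unknown connected graph with $m-1+k$ edges. We show how to find a connected graph with $m-1+O(\min\{k^2,\,k\log(mn)\})$ edges on which they are single-peaked. The running time is polynomial in $m$ and $n$, and the polynomial does not depend on $k$. Unless P = NP, the logarithmic ratio is optimal up to a constant, and no guarantee polynomial in $k$ is possible if ties are allowed. The main tool is a Dilworth-type theorem: in a transitive system of triples, a fractional cover by chains of total weight $q$ can be rounded to a partition into $O(q^2)$ chains. It also gives quadratic guarantees for partitioning candidates into single-peaked sets, and for partitioning planar points in general position into convex subsets.

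## 1 INTRODUCTION

Single-peakedness explains the preferences of many voters by one arrangement of the candidates. The arrangement was first an axis [4], later a tree [6] or a circle [15]. Each of these structures can be recovered from the votes in polynomial time [3, 18, 15]. But the recognition algorithms are all-or-nothing: when the true structure has a few more edges, they return no graph.

Escoffier, Spanjaard and Tydrichová [9] therefore proposed to look for a connected graph with as few edges as possible on which the preferences are single-peaked. Such a graph has $m-1+k$ edges for some $k\ge 0$, which we call its *excess*. They proved that minimizing the excess is NP-hard, and gave polynomial algorithms for $k=0$ and $k=1$. They asked about the parameterized complexity in $k$, and observed that their technique does not seem to reach beyond $k=1$. Small values of $k$ are the informative ones, and they occur in practice: the excess is at most 5 in 23 of the 25 real elections that they solved.

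Known approximation algorithms do not help in this range. The total number of edges can be approximated within $O(\log(mn))$ [1, 13], but for $k=2$ this only guarantees $O(m\log(mn))$ edges. The goal of this paper is to approximate the excess itself.

**Our contribution.** We give a deterministic polynomial-time algorithm for profiles of strict rankings, complete or top-truncated. If the minimum excess is $k$, it returns a graph of excess
$$O\big(\min\{k^2,\ k\log(mn)\}\big)$$
on which the profile is single-peaked (Theorem 6.1). The algorithm is not given $k$, and its running time is bounded independently of $k$. We do not address the exact parameterized question of [9]. We show that its approximate version needs no parameter in the running time at all.

Three negative results delimit the theorem.

- The linear program of [9], which is exact for trees, can miss the excess by a factor $\Omega(m)$ (Example 2.1).
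- Unless P = NP, the ratio $O(\log(mn))$ is optimal up to a constant, even for complete rankings (Theorem 2.1).
- With approval ballots, the excess is NP-hard to approximate within $m^{1-\varepsilon}$ (Theorem 2.2). The absence of ties is thus essential.

The bound $O(k^2)$ comes from a rounding theorem for transitive systems of triples (Theorem 5.1), which does not involve preferences and has two further applications (Corollary 5.1).

**Related work.** The closest earlier results, and the ideas that we borrow, are the following.

- Our first step is Trick's deletion of leaves [18]. It is shown in [9] to be exact for pseudotrees. We prove that exhaustive deletion loses at most a factor 3, for every $k$. Rong, Li and Yang [17] extend the NP-hardness results of [9] to other graph searches.
- Huang, Janardhanan and Reyzin [13] study the same problem for truncated rankings, under the name *network construction with ordered constraints*. Building on Angluin, Aspnes and Reyzin [1], they obtain logarithmic upper and lower bounds for approximating the total number of edges. Theorem 2.1 adapts their reduction.
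- The use of consecutive-ones tests for single-peakedness is due to Bartholdi and Trick [3]. Fitzsimmons and Lackner [10] use one complete vote to guide the recognition of incomplete profiles. Our order on segments plays a similar role.
- Transitive systems of triples appear in Ramsey theory [11]. Erdélyi, Lackner and Pfandler [8] introduced the partition of candidates into single-peaked sets, and showed how to find a largest such set. Arkin et al. [2] gave a logarithmic approximation for covering points by convex subsets. The logarithmic half of Theorem 5.1 is the standard greedy argument. We know of no earlier counterpart of its quadratic half.

**Organization of the paper.** Section 2 defines the problem and proves the negative results. Section 3 deals with leaves. Section 4 reduces what remains to a problem of partition into chains, which Section 5 solves. Section 6 assembles the algorithm.

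## 2 PROBLEM DEFINITION AND COMPLEXITY

### 2.1 Problem Definition

Let $V$ be a set of $m\ge2$ candidates. A *ballot* is a sequence of distinct candidates, listed from the most preferred one. It is *complete* if it lists all of $V$, and *top-truncated* otherwise. A *profile* $\mathcal P$ consists of $n\ge1$ ballots. A *prefix* is the set of the first $j\ge1$ entries of some ballot.

**Definition 2.1.** A graph $G$ on $V$ is *compatible* with $\mathcal P$ if every prefix induces a connected subgraph of $G$. The *excess* of a connected graph is its number of edges, minus its number of vertices, plus one. We write $k(\mathcal P)$ for the minimum excess of a connected compatible graph.

A candidate $c$ is *satisfied* in $G$ if every ballot that lists $c$, but does not start with it, lists a neighbour of $c$ before $c$. A graph is compatible if and only if all candidates are satisfied.

Let $G$ be a connected graph of minimum degree at least 2. Its *hubs* are its vertices of degree at least 3. If $G$ is a cycle, we instead declare one arbitrary vertex a hub. The components left after deleting the hubs are the *strands*.

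**Lemma 2.1.** Let $G$ be connected, with minimum degree at least 2 and excess $k$.

(a) There are at most $2k$ hubs, and their degrees sum to at most $6k$. There are at most $3k$ strands, and each is an induced path.

(b) If $A$ is a subpath of a strand and $S\not\subseteq A$ is connected, then $A\setminus S$ is a subpath, possibly empty.

*Proof.* (a) We have $k\ge1$ and $\sum_v(\deg v-2)=2k-2$, which gives the first two bounds. A strand has maximum degree at most 2 and cannot be a cycle, since $G$ is connected. So it is a path, joined to the hubs by exactly two edges.

(b) Each component of $S\cap A$ has a neighbour outside $A$, so it contains an end of $A$. ∎

### 2.2 Limits of Approximation

The linear program of [9] puts weights in $[0,1]$ on pairs of candidates and minimizes their sum. It requires that each non-first entry of a ballot receive weight at least 1 from the earlier entries. Its value says little about the excess.

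**Example 2.1.** Take candidates $z_1,\dots,z_p$, indexed modulo $p\ge3$, and $w_1,\dots,w_p$. For all $j$ and $l$, take the ballot that lists $z_{j+1},z_{j+2},\dots,z_{j-1},w_l,z_j$, and then the other candidates. The first two entries of the ballots force the cycle on the $z_j$. Each $w_l$ needs two neighbours on this cycle, so $k(\mathcal P)\ge p+1>m/2$.

Now put weight 1 on the edges of the cycle and $1/(p-1)$ on each pair $\{w_l,z_j\}$. This is feasible and has value at most $m+2$, which corresponds to a fractional excess of at most 3. △

**Theorem 2.1.** There is a constant $\gamma>0$ such that it is NP-hard to find a compatible graph whose excess is within a factor $\gamma\log(mn)$ of the minimum, even when all ballots are complete.

*Proof.* For some $\gamma_0>0$, it is NP-hard to approximate a minimum hitting set of $s$ sets on $u$ elements within $\gamma_0\log(u+s)$ [16]. Let $S_1,\dots,S_s\subseteq U$ be an instance with optimum $\tau\ge1$. The candidates are $U$ and a set $W$ of $u^2$ new elements. The ballots are:

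- $(x,\ y,\ U\setminus\{x,y\},\ W)$ for each pair $\{x,y\}\subseteq U$;
- $(S_j,\ w,\ U\setminus S_j,\ W\setminus\{w\})$ for each $j$ and each $w\in W$.

A graph is compatible if and only if $U$ is a clique and the neighbours in $U$ of each $w\in W$ form a hitting set. Hence $k(\mathcal P)\le 2u^2\tau$. For $\alpha\ge1$, a compatible graph of excess at most $\alpha k(\mathcal P)$ has at most $4\alpha u^2\tau$ edges. Some $w$ then yields a hitting set of size at most $4\alpha\tau$. Finally, $\log(mn)=O(\log(u+s))$. ∎

The simplest ballots with ties are approval ballots. For them, compatibility means that each approved set is connected.

**Theorem 2.2.** For approval ballots and every $\varepsilon>0$, it is NP-hard to approximate the minimum excess within $m^{1-\varepsilon}$. Unless P = NP, no polynomial-time algorithm guarantees an excess bounded by a polynomial in the optimum.

*Proof.* Let $F$ be a graph with $N$ vertices and chromatic number $\chi$. Create a candidate $s$, and three candidates $w^-,w,w^+$ for each vertex $w$ of $F$. The approved sets are $\{w^-,w\}$, $\{w,w^+\}$ and $V\setminus\{w\}$ for each vertex $w$, and $V\setminus\{u,w\}$ for each edge $\{u,w\}$ of $F$.

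Given a colouring with $\chi$ colours, string the paths $(w^-,w,w^+)$ of each colour class on a cycle through $s$. This gives a compatible graph of excess $\chi$.

Conversely, let $G$ be connected and compatible, with excess $\ell$. Since $G-w$ is connected, the path $(w^-,w,w^+)$ lies on a cycle. It therefore survives in the graph $G'$ obtained by repeatedly deleting leaves. Give $w$ its own colour if it is a hub of $G'$, and colour it by its strand otherwise. By Lemma 2.1, this uses at most $5\ell$ colours.

Suppose that $u$ and $w$ lie on the same strand. Their neighbours in $G'$ are $u^\pm$ and $w^\pm$, so some vertex of the strand lies between them. Deleting $u$ and $w$ separates this vertex from the hubs, in $G'$ and hence in $G$. Thus $\{u,w\}$ is not an edge of $F$, and the colouring is proper.

Approximating $\chi$ within $N^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [19]. Since $m=3N+1$, the first claim follows. A guarantee $O(k^d)$ would give a colouring with $\min\{N,O(\chi^d)\}$ colours, and so a ratio $O(N^{1-1/d})$. This proves the second claim. ∎

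From now on, ballots have no ties.

## 3 REMOVAL OF LEAVES

**Definition 3.1.** A candidate $d\ne c$ is an *anchor* of $c$ if every prefix of size at least 2 that contains $c$ also contains $d$. A profile is *reduced* if no candidate has an anchor.

For complete ballots, the anchors of $c$ form the set $A(c)$ of Trick's procedure [18, 9]. Let $\mathcal P-c$ be obtained by deleting $c$ from $V$ and from all ballots. Its prefixes are the nonempty sets $S\setminus\{c\}$, where $S$ is a prefix of $\mathcal P$. Two facts follow directly from the definition.

- **(L1)** If $d$ is an anchor of $c$, then attaching $c$ as a leaf to $d$ turns a connected graph compatible with $\mathcal P-c$ into one compatible with $\mathcal P$, of the same excess.
- **(L2)** If $c$ is a leaf of a connected compatible graph $G$, then its neighbour is an anchor of $c$, and $G-c$ is compatible with $\mathcal P-c$.

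Delete candidates that have an anchor, one at a time, until none does. Let $\mathcal P^\circ$ be the resulting reduced profile, on the set $V^\circ$. A deleted candidate may be a hub of an optimal graph, so we must bound the damage done by a long sequence of deletions.

**Proposition 3.1.** If $k(\mathcal P)=0$, then $|V^\circ|=1$. In all cases, $k(\mathcal P^\circ)\le3k(\mathcal P)$.

*Proof.* Both anchors and compatibility depend only on the family of prefixes of size at least 2.

**Property 1.** Up to renaming candidates, the set $V^\circ$ and its family of prefixes of size at least 2 do not depend on the order of the deletions.

*Proof of Property 1.* We use induction on $m$. Let $c\neq c'$ have anchors $d$ and $d'$. If $d=c'$ and $d'=c$, every prefix of size at least 2 contains both $c$ and $c'$ or neither. Then $\mathcal P-c$ and $\mathcal P-c'$ have the same family up to renaming.

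Otherwise, $c$ still has an anchor in $\mathcal P-c'$, namely $d$ if $d\ne c'$, and $d'$ if $d=c'$. Symmetrically, $c'$ has an anchor in $\mathcal P-c$. So both deletions can be continued to $\mathcal P-c-c'$. In either case the induction hypothesis applies, which proves Property 1.

Let $G$ be an optimal graph, of excess $k$. By Property 1 and (L2), we may begin by repeatedly deleting the leaves of $G$. If $k=0$, one candidate remains. Otherwise, we may now assume that $G$ has minimum degree at least 2.

Continue the deletions in any order. Each deletion defines a map that sends the deleted candidate to its anchor and fixes the others. Let $\varphi:V\to V^\circ$ be the composition of these maps.

**Property 2.** If a prefix $S$ meets $V^\circ$, then $\varphi(S)=S\cap V^\circ$.

*Proof of Property 2.* Suppose that $c$ is deleted and belongs to what remains of $S$. This remainder also contains an element of $V^\circ$. So it has size at least 2, and it contains the anchor of $c$. The map therefore just removes $c$ from it, which proves Property 2.

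Take in turn each vertex of $V\setminus V^\circ$ that is not a hub of $G$. Delete it, and join its neighbours if it has two. No degree ever increases, so each of these vertices has degree at most 2 at its turn. The operation does not increase the excess, and what remains of a connected set stays connected. We obtain a graph $G'$ whose vertices are $V^\circ$ and at most $2k$ others.

Let $G^\circ$ be the image of $G'$ under $\varphi$, without loops or repeated edges. It is connected, has no more edges than $G'$, and has at most $2k$ fewer vertices. Its excess is thus at most $3k$.

Finally, let $S$ be a prefix that meets $V^\circ$. The set $S\cap V(G')$ is connected in $G'$. By Property 2, its image is $S\cap V^\circ$, which is therefore connected in $G^\circ$. ∎

## 4 FROM A REDUCED PROFILE TO CHAINS

In this section $\mathcal P$ is reduced and has at least two candidates. We write $k=k(\mathcal P)$ and fix an optimal graph $G^*$, which is used only in the analysis. By (L2), $G^*$ has minimum degree at least 2. Hubs and strands refer to $G^*$.

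We use the consecutive-ones algorithm of Booth and Lueker [5]. Given subsets of a finite set, it finds in polynomial time a linear order in which all of them are intervals, or reports that none exists. The empty set counts as an interval.

### 4.1 Threads and Segments

**Definition 4.1.** A linear order of $A\subseteq V$ is a *thread* if, for every prefix $S$,

- $S$ is an interval when $S\subseteq A$;
- $A\setminus S$ is an interval when $S\not\subseteq A$.

We identify a thread with the path that it defines. By [5], we can find a thread on $A$ whenever one exists. By Lemma 2.1, every subpath of a strand is a thread.

**Lemma 4.1.** In a graph that contains a thread, all inner vertices of the thread are satisfied.

*Proof.* Let $c$ be an inner vertex of a thread on $A$, and let $S$ be a prefix of size at least 2 that ends with $c$. If $S\subseteq A$, then $S$ is an interval and contains a neighbour of $c$. Otherwise $A\setminus S$ is an interval that avoids $c$, so it cannot contain both neighbours of $c$. ∎

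We now partition $V$ into *segments*, each of which has a thread. A ballot *leaves $A$ for $B$* if it starts in the segment $A$ and its first entry outside $A$ lies in the segment $B$. Start with singletons, and apply the following rule as long as possible:

> If some ballot leaves $A$ for $B$, and $A\cup B$ has a thread, merge $A$ and $B$.

A final segment is *open* if some ballot leaves it, and *closed* otherwise.

**Proposition 4.1.** The final segments can be divided into at most $8k$ *exceptional* segments and at most $3k$ *runs*. A run is a sequence of closed segments that are consecutive subpaths of one strand. In particular, there are at most $8k$ open segments.

*Proof.* If a ballot leaves $A$ for $B$, its first entry outside $A$ has a neighbour in $A$ in $G^*$. By induction, every segment is connected in $G^*$.

At most $2k$ segments contain a hub, and we declare them exceptional. Every other segment is a subpath of a strand. By Lemma 2.1(b), removing the segments that contain hubs from a strand leaves a subpath. This subpath is a sequence of consecutive segments. Declare the first and the last exceptional, and let the others form a run. There are at most $2k+2\cdot3k$ exceptional segments.

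Let $A$ belong to a run, and suppose that a ballot leaves $A$ for $B$. Then $B$ is adjacent to $A$ in $G^*$, so $A\cup B$ is a subpath of a strand. It has a thread, and the merging rule still applies. This is a contradiction, so $A$ is closed. ∎

### 4.2 Chains of Closed Segments

A ballot is *external* if it is not contained in a single segment. An external ballot starts in an open segment. A ballot that meets a closed segment is either external or contained in that segment.

Call a sequence of distinct candidates *caved* if it satisfies the following condition.

- **(C1)** Whenever an external ballot lists an inner entry of the sequence, it lists one of the two neighbours of that entry earlier.

This is equivalent to:

- **(C2)** For every prefix $S$ of an external ballot, the entries outside $S$ form an interval.

Indeed, (C2) gives (C1) by taking the prefix that ends with the entry. Conversely, suppose that an entry in $S$ lies between two entries $x,z\notin S$. Among the entries strictly between $x$ and $z$, the one that the ballot lists first violates (C1).

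By (C2), every subsequence of a caved sequence is caved.

**Definition 4.2.** A triple $(A,B,C)$ of distinct closed segments is *good* if $B$ has a thread $\beta$ such that $(x,\beta,z)$ is caved for all $x\in A$ and $z\in C$. We call $\beta$ a *witness*. A *chain* is a sequence of distinct closed segments in which every three consecutive terms form a good triple.

Goodness is preserved by reversal. To test it and find a witness, apply [5] to $B$ and two new symbols $\hat x,\hat z$, with the following sets required to be intervals:

- $B\cup\{\hat x\}$ and $B\cup\{\hat z\}$, which forces the symbols to the two ends;
- the sets prescribed for $B$ by Definition 4.1;
- for each prefix $S$ of an external ballot, the set $B\setminus S$, together with $\hat x$ if $A\not\subseteq S$, and with $\hat z$ if $C\not\subseteq S$.

The last item is (C2) for the worst choice of $x$ and $z$.

Every closed segment $B$ meets an external ballot. Otherwise, all prefixes that meet $B$ are intervals of its thread. An end of the thread then has an anchor: its neighbour, or any other candidate if $|B|=1$. This is impossible in a reduced profile.

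We can therefore write the external ballots one after another, and define a linear order $<$ on closed segments by their first appearance in this list.

**Proposition 4.2.** (a) If $A,B,C,D$ are distinct and $(A,B,C)$ and $(B,C,D)$ are good, then $(A,B,D)$ and $(A,C,D)$ are good.

(b) The closed segments can be partitioned into at most $14k$ chains that are increasing for $<$.

*Proof.* (a) Let $\beta$ and $\gamma$ be the witnesses on $B$ and $C$, and let $x\in A$ and $w\in D$. The sequence $(x,\beta,\gamma,w)$ satisfies (C1). Hence its subsequences $(x,\beta,w)$ and $(x,\gamma,w)$ are caved.

(b) We first show that every run is a chain. Let $A,B,C$ be consecutive in a run. Their union, in the order of the strand, is a thread. A prefix of an external ballot meets an open segment, so it is not contained in this union. The thread thus satisfies (C2). Passing to subsequences shows that $(A,B,C)$ is good.

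Next, the middle term of a good triple $(A,B,C)$ is never the smallest of the three. To see this, consider the first appearance of a candidate $c\in B$ in the list of external ballots. By (C1), the same ballot lists a neighbour of $c$ in $(x,\beta,z)$ earlier. This neighbour is not in $B$, so $A<B$ or $C<B$.

It follows that a run first increases and then decreases. Cutting it and reversing the second part gives at most two increasing chains. The runs yield at most $6k$ chains, and the exceptional closed segments add at most $8k$ chains of length one. ∎

### 4.3 Building the Graph

**Proposition 4.3.** Given a partition of the closed segments into $p$ chains, one can compute in polynomial time a connected compatible graph of excess at most
$$32k+8p+\min\{32k^2,\ 6k(1+\ln n)\}.$$

*Proof.* Start with one thread for each open segment. For each chain $(B_1,\dots,B_r)$, form one path by concatenating any thread on $B_1$, the witnesses on $B_2,\dots,B_{r-1}$, and any thread on $B_r$. These paths form a forest $F$ that spans $V$.

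For $1<j<r$, every candidate of $B_j$ is satisfied in $F$. Indeed, ballots contained in $B_j$ are handled by Definition 4.1, and external ballots by (C1). By Lemma 4.1, an unsatisfied candidate is therefore an end of the thread of an open segment, or of the thread of the first or last segment of a chain. There are at most $16k+4p$ of them.

We repair each unsatisfied candidate $c$ by adding edges at $c$. For each ballot that lists $c$ but does not start with it, consider the set of candidates listed before $c$. Joining $c$ to a hitting set of these at most $n$ sets satisfies $c$. The neighbourhood of $c$ in $G^*$ is such a hitting set.

**Case 1: there is a hitting set of size at most 2.** We find one by enumeration and use it. This case adds at most $32k+8p$ edges in total.

**Case 2: there is none.** Then $c$ is a hub of $G^*$. We use the cheaper of the following two repairs.

The first repair uses the greedy hitting set, whose size is at most $1+\ln n$ times the optimum [14]. Summed over all hubs, it costs at most $6k(1+\ln n)$ edges.

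The second repair joins $c$ to all ends of threads of open segments, other than $c$ itself. Summed over all hubs, it costs at most $2k\cdot16k$ edges. To check that it satisfies $c$, let $S$ be a prefix of size at least 2 that ends with $c$, and let $A$ be the segment in which its ballot starts.

- If $S\subseteq A$, then $S$ is an interval of the thread on $A$, so $c$ already has a neighbour in $S$.
- Otherwise $A$ is open. Let $S'\subseteq S$ be the shortest prefix of this ballot that is not contained in $A$. The set $A\setminus S'$ is an interval different from $A$, so $S'$ contains an end of the thread on $A$. This end is not the last entry of $S'$, so it is listed before $c$.

All candidates are now satisfied. Finally, connect the components by bridges. Since $F$ is a forest, the excess is at most the number of edges added by the repairs. ∎

## 5 PARTITION INTO CHAINS

It remains to find a partition into few chains. We treat this problem in an abstract setting.

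Let $X$ be a linearly ordered set of $N\geq1$ elements. A set $\mathcal T$ of increasing triples is *transitive* if
$$(a,b,c),\,(b,c,d)\in\mathcal T\quad\Longrightarrow\quad(a,b,d),\,(a,c,d)\in\mathcal T.$$
In this section, a *chain* is an increasing sequence whose consecutive triples belong to $\mathcal T$. By transitivity, deleting one term from a chain leaves a chain. So every subsequence of a chain is a chain.

A *fractional cover* gives nonnegative weights to chains so that each element lies in chains of total weight at least 1.

For transitive systems of *pairs*, that is, for partial orders, Dilworth's theorem [7] says that the minimum number of chains in a partition equals the maximum size of an antichain. An optimal partition can be found by bipartite matching [12]. We reduce triples to this case by giving almost every element a suitable earlier partner.

**Theorem 5.1.** Let $\mathcal T$ be transitive, and let $q$ be the minimum total weight of a fractional cover, rounded up to an integer. In time polynomial in $N$, one can partition $X$ into at most
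$$\min\{16q^2+4q,\ q(1+\ln N)\}$$
chains.

*Proof.* Consider the acyclic network whose nodes are a source, a sink, the singletons $(a)$ and the pairs $(a,b)$ with $a<b$. Its arcs go from the source to each $(a)$, from $(a)$ to $(a,b)$, from $(a,b)$ to $(b,c)$ when $(a,b,c)\in\mathcal T$, and from each singleton and pair to the sink. Chains correspond to paths from the source to the sink. A chain contains $c$ exactly when its path visits a node whose last entry is $c$, and it visits at most one such node.

**The logarithmic bound.** A longest chain within any subset of $X$ is found by a longest-path computation. By averaging over a fractional cover, it contains at least a fraction $1/q$ of the subset. Repeatedly removing a longest chain exhausts $X$ in at most $1+q\ln N$ steps.

**The quadratic bound.** An optimal fractional cover is given by a polynomial-size linear program on the flows of this network. Decompose the optimal flow into polynomially many paths, and lay their weights end to end on a real interval $\Omega$ of length at most $q$. Each point $\omega\in\Omega$ then represents a chain $Q(\omega)$. Let $\mu$ denote length, and put
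$$\Omega_c=\{\omega: c\in Q(\omega)\},\qquad r=4q,\qquad \varepsilon=\frac1{2r}.$$
We have $\mu(\Omega_c)\ge1$ for every $c$.

*Step 1: collecting options.* For each $c$ separately, set $M=\Omega_c$ and scan the elements $a<c$ in decreasing order. At $a$, as long as $\mu(M\cap\Omega_a)\ge\varepsilon$, remove from $M$ a set $D\subseteq M\cap\Omega_a$ of length $\varepsilon$, and record $(a,D)$ as an *option* of $c$.

Stop as soon as $r$ options have been recorded, and let $t(c)$ be the current element $a$. If the scan ends with fewer than $r$ options, say that $c$ *fails* and put $t(c)=-\infty$. The sets $D$ in the options of one element are pairwise disjoint.

**Property 1.** For every $t\in X$, fewer than $r$ elements $c$ satisfy $t(c)<t\le c$.

*Proof of Property 1.* For such an element $c$, let $M_c$ be the value of $M$ once all elements $a$ with $t\le a<c$ have been scanned. Fewer than $r$ options have been recorded by then. Hence $\mu(M_c)>1/2$, and $\mu(M_c\cap\Omega_a)<\varepsilon$ for all these $a$.

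Suppose that there are $r$ such elements $c_1<\dots<c_r$. The sets $M_{c_j}\setminus\bigcup_{i<j}\Omega_{c_i}$ are pairwise disjoint. Their total length exceeds
$$\sum_{j=1}^{r}\Big(\frac12-(j-1)\varepsilon\Big)=\frac r2-\frac{r-1}4>q.$$
This contradicts $\mu(\Omega)\le q$ and proves Property 1.

Taking $t=\min X$ shows that fewer than $4q$ elements fail. Each of them becomes a chain of length one. Let $Y$ be the set of the other elements. For $c\in Y$, let $I_c$ be the interval $[t(c),c]$ of $X$.

*Step 2: choosing partners.*

**Property 2.** One can choose, for each $c\in Y$, an element $a(c)$ with $t(c)\le a(c)<c$ and a set $Z_c\subseteq\Omega_{a(c)}\cap\Omega_c$ of length $\varepsilon/2$, so that for $c\neq c'$,
$$I_c\cap I_{c'}\ne\emptyset\quad\Longrightarrow\quad Z_c\cap Z_{c'}=\emptyset.$$

*Proof of Property 2.* Treat the elements of $Y$ by nondecreasing $t(c)$. Let $c'$ be treated before $c$, with $I_{c'}\cap I_c\neq\emptyset$. Then $t(c')\le t(c)\le c'$. Let $t$ be the successor of $t(c)$ in $X$. Either $c'=t(c)$, or $t(c')<t\le c'$. The element $c$ itself satisfies the latter condition, so by Property 1 there are at most $r-1$ such elements $c'$ in all.

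Their sets $Z_{c'}$ have total length less than $r\varepsilon/2$. The $r$ options of $c$ are disjoint and each has length $\varepsilon$. So for some option $(a,D)$, the part of $D$ outside these sets has length more than $\varepsilon/2$. Put $a(c)=a$ and choose $Z_c$ within that part. This proves Property 2.

*Step 3: applying Dilworth's theorem.* For $c,c'\in Y$, write $c\prec c'$ if the four terms $(a(c),c,a(c'),c')$ form a chain. If $c_1\prec c_2\prec\dots\prec c_j$ with $j\ge2$, then
$$\big(a(c_1),c_1,a(c_2),c_2,\dots,a(c_j),c_j\big)$$
is a chain, because each consecutive triple lies in one of the defining quadruples. Passing to subsequences shows that $\prec$ is a strict partial order, and that $(c_1,\dots,c_j)$ is a chain for $\mathcal T$.

Suppose that $c<c'$ and $\omega\in Z_c\cap Z_{c'}$. By Property 2, the intervals $I_c$ and $I_{c'}$ are disjoint, so $a(c)<c<a(c')<c'$. All four elements belong to $Q(\omega)$, and hence $c\prec c'$.

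The elements of an antichain of $\prec$ thus have pairwise disjoint sets $Z_c$. An antichain therefore has at most $q/(\varepsilon/2)=16q^2$ elements. Dilworth's theorem partitions $Y$ into at most $16q^2$ chains.

For the running time, note that $q\le N$ and that all our subsets of $\Omega$ are finite unions of intervals. We always take a subset of prescribed length as far to the left as possible, which creates at most one new endpoint. This happens at most $N(r+1)$ times. All endpoints are multiples of $1/(16q\Delta)$, where $\Delta$ is a common denominator of the weights. ∎

**Corollary 5.1.** There are polynomial-time algorithms with the following guarantees.

(a) Suppose that the candidates of a profile of complete ballots can be partitioned into $q$ sets, such that the restriction of the profile to each set is single-peaked on an axis. Then the algorithm finds such a partition into $O(q^2)$ sets.

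(b) Suppose that a set of points in the plane, no three collinear, can be covered by $q$ subsets in convex position. Then the algorithm partitions it into $O(q^2)$ subsets in convex position.

*Proof.* (a) Order the candidates by the first ballot. Put an increasing triple in $\mathcal T$ if no ballot ranks its middle term below both others. A sequence is an axis for its candidates exactly when no ballot ranks an inner term below both its neighbours, and subsequences of axes are axes. So $\mathcal T$ is transitive and its chains are axes. Every axis splits at the first voter's peak into at most two chains, one of them reversed. Apply Theorem 5.1.

(b) Rotate the plane so that the abscissas are distinct, and order the points by abscissa. The left turns form a transitive system, and so do the right turns. The chains of both systems are in convex position, and every set in convex position is the union of one chain of each kind.

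Solve the covering linear program with one flow for each system. Its value is at most $2q$. Assign each point to a system from which it receives weight at least $1/2$. After doubling the weights and restricting the chains, each of the two classes has a fractional cover of weight at most $4q$. Apply Theorem 5.1 to each class. ∎

## 6 RECOGNITION OF NEAR-TREES

We can now state the procedure **Find_NearTree**.

1. As long as some candidate has an anchor, record the anchor and delete the candidate. If one candidate remains, take the one-vertex graph and go to Step 5.
2. Compute the segments of the reduced profile, the order $<$ on closed segments, and the increasing good triples.
3. Partition the closed segments into chains by Theorem 5.1.
4. Build the graph of Proposition 4.3.
5. Reinsert the deleted candidates in reverse order, each as a leaf attached to its recorded anchor.

**Theorem 6.1.** Let $\mathcal P$ be a profile of $n$ strict ballots, complete or top-truncated, on $m$ candidates, and let $k=k(\mathcal P)$. **Find_NearTree** runs in time polynomial in $m$ and $n$. It outputs a connected graph compatible with $\mathcal P$ that has
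$$m-1+O\big(\min\{k^2,\ k\log(mn)\}\big)$$
edges. In particular, it outputs a tree when $k=0$.

*Proof.* There are at most $mn$ prefixes, at most $m$ deletions, at most $m$ merges and at most $m^3$ triples to test. Together with Theorem 5.1 and Proposition 4.3, this gives a polynomial running time. No step uses the value of $k$.

If Step 1 leaves one candidate, the output is a compatible tree by (L1). By Proposition 3.1, this is what happens when $k=0$.

Otherwise, the reduced profile has minimum excess $k'\le3k$, again by Proposition 3.1. By Proposition 4.2, its increasing good triples form a transitive system, with a cover of weight at most $14k'$. Step 3 therefore returns
$$p=O\big(\min\{k^2,\ k(1+\ln m)\}\big)$$
chains, with $p=0$ if there is no closed segment. By Proposition 4.3, Step 4 gives a graph compatible with the reduced profile, of excess at most
$$32k'+8p+\min\{32k'^2,\ 6k'(1+\ln n)\}=O\big(\min\{k^2,\ k\log(mn)\}\big).$$
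By (L1), Step 5 yields a graph compatible with $\mathcal P$ that has the same excess. ∎

## 7 CONCLUSION

If strict rankings are single-peaked on a tree with $k$ additional edges, then a tree with $O(k^2)$ additional edges on which they are single-peaked can be found in polynomial time, however many voters and candidates there are. As a function of the input size, the best achievable approximation ratio for the excess is logarithmic, unless P = NP. With ties, the problem becomes as hard to approximate as graph colouring.

The constants in our analysis are large, and we have not tested the procedure on data. We also do not know whether the exponent 2 can be lowered. It arises in two places: the rounding of Theorem 5.1 and the repair of hubs in Proposition 4.3. Improving the former to $O(q\log q)$ would give an excess of $O(k\log(kn))$. A further question is whether similar guarantees hold when a few voters may be discarded, which would be a step towards the noise-tolerant recognition suggested in [9].

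## References

[1] D. Angluin, J. Aspnes and L. Reyzin. Network construction with subgraph connectivity constraints. *Journal of Combinatorial Optimization*, 29(2):418–432, 2015.

[2] E. M. Arkin, S. P. Fekete, F. Hurtado, J. S. B. Mitchell, M. Noy, V. Sacristán and S. Sethia. On the reflexivity of point sets. arXiv:cs/0210003, 2002.

[3] J. Bartholdi III and M. A. Trick. Stable matching with preferences derived from a psychological model. *Operations Research Letters*, 5(4):165–169, 1986.

[4] D. Black. On the rationale of group decision-making. *Journal of Political Economy*, 56(1):23–34, 1948.

[5] K. S. Booth and G. S. Lueker. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *Journal of Computer and System Sciences*, 13(3):335–379, 1976.

[6] G. Demange. Single-peaked orders on a tree. *Mathematical Social Sciences*, 3(4):389–396, 1982.

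[7] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51(1):161–166, 1950.

[8] G. Erdélyi, M. Lackner and A. Pfandler. Computational aspects of nearly single-peaked electorates. *Journal of Artificial Intelligence Research*, 58:297–337, 2017.

[9] B. Escoffier, O. Spanjaard and M. Tydrichová. Recognizing single-peaked preferences on an arbitrary graph: complexity and algorithms. arXiv:2004.13602, 2020.

[10] Z. Fitzsimmons and M. Lackner. Incomplete preferences in single-peaked electorates. *Journal of Artificial Intelligence Research*, 67:797–833, 2020.

[11] J. Fox, J. Pach, B. Sudakov and A. Suk. Erdős–Szekeres-type theorems for monotone paths and convex bodies. *Proceedings of the London Mathematical Society*, 105(5):953–982, 2012.

[12] D. R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. *Proceedings of the American Mathematical Society*, 7(4):701–702, 1956.

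[13] Y. Huang, M. V. Janardhanan and L. Reyzin. Network construction with ordered constraints. arXiv:1702.07292, 2017.

[14] D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9(3):256–278, 1974.

[15] D. Peters and M. Lackner. Preferences single-peaked on a circle. *Journal of Artificial Intelligence Research*, 68:463–502, 2020.

[16] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *Proceedings of STOC*, pages 475–484, 1997.

[17] G. Rong, X. Li and Y. Yang. When graph traversal meets structured preferences: unified framework and complexity results. arXiv:2605.04701, 2026.

[18] M. A. Trick. Recognizing single-peaked preferences on a tree. *Mathematical Social Sciences*, 17(3):329–334, 1989.

[19] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
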